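# Every metrizable compact convex set is a face of 1-slope functions in the Gomory–Johnson infinite group problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex sets occur as closed faces, consisting of continuous functions, of the set of minimal valid functions for the single-row Gomory–Johnson problem. They are exactly the metrizable compact convex sets. Each occurs arbitrarily close to any continuous minimal function, as a face made of Cantor-like "1-slope functions." We also determine the perturbation spaces of continuous minimal functions and of those described by finite automata. For the latter class we settle a question of Köppe and Zhou on automated tests.

## 1. Introduction

Gomory and Johnson [13] showed that cutting planes for general integer programs can be studied through one convex set of functions. Fix $f\in(0,1)$. Their single-row infinite group problem consists of the finitely supported functions $y\colon\mathbb R\to\mathbb Z_+$ with
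$$\sum_{r\in\mathbb R} r\,y(r)\in f+\mathbb Z .$$
A function $\pi\colon\mathbb R\to\mathbb R_+$ is *valid* if $\sum_r\pi(r)y(r)\ge1$ for all such $y$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the midpoint of two other valid functions.

By [13], a nonnegative $\pi$ is minimal if and only if it vanishes on $\mathbb Z$, is subadditive, and satisfies the symmetry condition $\pi(x)+\pi(f-x)=1$. Such functions have period $1$. They form a convex set $\mathcal M_f$, compact under pointwise convergence, whose extreme points are the extreme functions; see the survey [4, §2.2].

Write $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$, and let $E(\pi)$ be the zero set of $\Delta\pi$. Two sets describe $\mathcal M_f$ around a minimal function $\pi$:
$$\Phi(\pi)=\{\pi'\in\mathcal M_f: E(\pi)\subseteq E(\pi')\},\qquad U(\pi)=\{\bar\pi:\pi\pm\bar\pi\in\mathcal M_f\}.$$
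The first is a closed face of $\mathcal M_f$ containing $\pi+U(\pi)$. The second is the unit ball of a norm on its linear span, the *perturbation space* of $\pi$. The function $\pi$ is extreme exactly when $U(\pi)=\{0\}$. It is a *facet* exactly when $\Phi(\pi)=\{\pi\}$ [17].

Piecewise linear functions with rational breakpoints are well understood. Their extremality can be decided by the algorithm of Basu, Hildebrand and Köppe [3]. Under one-sided continuity at the origin, Hildebrand, Köppe and Zhou [14] decomposed their perturbation spaces into a finite-dimensional space and finitely many spaces of Lipschitz functions.

Less is known about other continuous minimal functions. For rational $f$ they can be approximated by extreme ones [5], and continuous extreme functions that are not piecewise linear were constructed in [1, 2]. In presenting their compendium of extreme functions, Köppe and Zhou [16, §5] found a limiting case of the family `bccz_counterexample` of [1] that is a tilted Cantor function. Following them, we call a continuous minimal function a *1-slope function* if its derivative exists and is constant on an open set of full measure. They asked whether computational methods can help to discover, construct and test limit functions of this kind.

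The purpose of this paper is to show that 1-slope functions exhibit every facial structure that continuous minimal functions can have. *Every metrizable compact convex set is affinely homeomorphic to a face of $\mathcal M_f$ that consists of 1-slope functions, and this face can be placed in any uniform neighborhood of any continuous minimal function* (Theorem 4.2). For example, $\mathcal M_f$ has faces that are round discs. It follows that the perturbation spaces of continuous minimal functions are, isometrically, exactly the duals of separable Banach spaces (Theorem 4.3). The construction occupies Sections 2 and 3.

In Section 5 we turn to the question of Köppe and Zhou. We consider functions whose graphs are recognized by finite automata; their 1-slope function with integer ratio is an example. Minimality is decidable in this class. Its sets $U(\pi)$ are exactly the symmetric compact convex sets cut out by a recursively enumerable list of inequalities. As a consequence, extremality is $\Pi^0_2$-complete, and no computable compendium can contain all extreme functions of the class.

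On the positive side, Section 6 gives a sufficient condition for extremality that applies to 1-slope functions. A version of it can be checked by an algorithm.

## 2. Inserting a profile into a minimal function

We first reduce the problem to monotone functions on $[0,1]$. The device is a composition of monotone subadditive functions, as used for the $n$-step MIR functions [15] and the sequential merge [11].

We use three standard facts.

- A bounded subadditive function on $\mathbb R$ is nonnegative.
- For a periodic symmetric function, subadditivity says that $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z\equiv f\pmod 1$.
- (Interval Lemma [4, §4.2].) A bounded function that is additive on a product $I\times J$ of proper intervals is affine on $I$, $J$ and $I+J$, with a common slope.

A *profile* is a nondecreasing function $G\colon[0,1]\to[0,1]$ with $G(0)=0$, $G(x)+G(1-x)=1$, and $G(x+y)\le G(x)+G(y)$ for $x+y\le1$. Note that $G(\min\{x+y,1\})\le G(x)+G(y)$ for all $x,y\in[0,1]$.

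A *frame* consists of integers $N\ge1$ and $m$, a real $\delta>0$, and reals $(p_k)_{k\in\mathbb Z}$ with
$$p_0=0,\quad p_1\ge2\delta,\quad p_{k+N}=p_k+1,\quad p_i+p_j\le p_{i+j},\quad p_k+p_{m-k}=f-\delta$$
for all $i,j,k$. Then $p_{k+1}-p_k\ge2\delta$. Also $N(f-\delta)=Np_m\le m$ and $2N\delta\le Np_1\le1$, so $\kappa:=m+1-Nf$ is positive.

For a profile $G$, put $F_G(p_k+\delta t)=k+G(t)$ for $t\in[0,1]$, and $F_G=k+1$ on $[p_k+\delta,p_{k+1}]$. Define
$$\pi_G(x)=\frac{F_G(x)-Nx}{\kappa}.$$
The map $G\mapsto\pi_G$ is affine, injective, and continuous for the uniform norm.

**Lemma 2.1.** *The function $\pi_G$ is minimal. Every member of $\Phi(\pi_G)$ equals $\pi_H$ for a profile $H$ that is constant on each interval where $G$ is constant, and additive at each pair where $G$ is additive.*

*Proof.* We have $F_G(x+1)=F_G(x)+N$ and $F_G(x)+F_G(f-x)=m+1$, which give periodicity and symmetry.

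We check that $F_G$ is subadditive. Moving $x$ to the right within $[p_{i-1}+\delta,p_i]$ preserves $F_G(x)$ and does not decrease $F_G(x+y)$. So we may assume $x=p_i+\delta t$ and $y=p_j+\delta t'$ with $t,t'\in[0,1]$. Then $x+y\le p_{i+j}+\delta(t+t')\le p_{i+j+1}$, and
$$F_G(x+y)\le i+j+G(\min\{t+t',1\})\le F_G(x)+F_G(y).$$

Now let $\pi'\in\Phi(\pi_G)$. Since $F_G=0$ on $[-\delta,0]$, the Interval Lemma gives $\pi'(x)=-cx$ there, with $c\ge0$. The function $F(x)=\pi'(x)+cx$ is subadditive, and it is additive wherever $F_G$ is. For $0\le h\le\delta$ we get $F(x-h)\le F(x)+F(-h)=F(x)$, with equality if $F_G(x-h)=F_G(x)$. Hence $F$ is nondecreasing, and it is constant on every interval where $F_G$ is.

The function $F_G$ is also additive at $(p_k,\delta t)$ for $t\in[0,1]$, so $F(p_k+\delta t)=F(p_k)+F(\delta t)$. As $F(f)>0$, it follows that $a:=F(\delta)>0$ and $F=aF_H$, where $H(t)=F(\delta t)/a$. The identity $F(\delta t)+F(f-\delta t)=F(f)$ gives $H(t)+H(1-t)=1$. The other stated properties of $H$ are inherited from $F$. Finally, $\pi'(1)=0$ and $\pi'(f)=1$ give $c=aN$ and $a=1/\kappa$. ∎

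The first half of the next proof uses the idea of Basu, Hildebrand and Molinaro [5] of gaining slack by mixing with the constant $\frac12$.

**Lemma 2.2.** *Let $\pi_0$ be continuous and minimal, and let $\epsilon>0$. There is a frame such that $\|\pi_G-\pi_0\|_\infty<\epsilon$ for all profiles $G$.*

*Proof.* Fix $0<\eta<\min\{1,\epsilon/2\}$. Convolving $\pi_0$ with an even mollifier gives a smooth symmetric function $\pi_1$ within $\eta/6$ of $\pi_0$. The symmetric function $\theta_0=(1-\eta)\pi_1+\eta/2$ is within $\eta$ of $\pi_0$. For $x+y+z\equiv f$ it satisfies
$$\theta_0(x)+\theta_0(y)+\theta_0(z)\ge(1-\eta)(1-\eta/2)+3\eta/2\ge1 .$$

Let $\|x\|$ denote the distance from $x$ to $\mathbb Z$. Choose $L$ so large that $\theta_0$ is $L$-Lipschitz, $L\|f\|\ge1$, and $\pi_0(x)\le L\|x\|+\eta$ for all $x$. Put
$$\theta(x)=\min\bigl\{L\|x\|,\ \max\{\theta_0(x),\,1-L\|f-x\|\}\bigr\}.$$
Since $1-L\|f-x\|\le L\|x\|$, this is the median of the three terms, and so $\theta$ is symmetric. It is also $L$-Lipschitz, vanishes on $\mathbb Z$, and lies within $\eta$ of $\pi_0$.

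Let $x+y+z\equiv f$. If $\theta(x)=L\|x\|$, then $\theta(y)+\theta(z)=1+\theta(y)-\theta(x+y)\ge1-\theta(x)$. The same argument applies to $y$ and $z$. In the remaining case $\theta\ge\theta_0$ at all three points. Thus $\theta$ is minimal.

Choose $c>L$ with $f+1/c$ rational, and a large $N$ with $m=N(f+1/c)$ an integer. The function $F(x)=\theta(x)+cx$ is a subadditive increasing bijection of $\mathbb R$. Hence the points $q_k=F^{-1}(kc/N)$ satisfy
$$q_0=0,\quad q_{k+N}=q_k+1,\quad q_i+q_j\le q_{i+j},\quad q_k+q_{m-k}=f .$$
Set $\delta=q_1/3$ and
$$p_k=q_k-\delta\,\theta(q_k)=(1+c\delta)q_k-c\delta k/N .$$
The first expression gives $p_1\ge2\delta$ and $p_k+p_{m-k}=f-\delta$. The second gives the other conditions for a frame. Here $\kappa=N/c+1$.

If $x\in[p_k,p_{k+1}]$, then $x\in[q_{k-1},q_{k+1}]$, so $|F_G(x)-NF(x)/c|\le2$. This means $|\kappa\pi_G-(\kappa-1)\theta|\le2$. Therefore $\|\pi_G-\theta\|_\infty\le3/\kappa$, which is less than $\epsilon/2$ for large $N$. ∎

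To obtain 1-slope functions we compose with a Cantor function. Let $C\colon[0,1]\to[0,1]$ be the continuous nondecreasing function with
$$C\Bigl(\sum_{r\ge1}2d_r\,19^{-r}\Bigr)=\sum_{r\ge1}d_r\,10^{-r}\qquad(d_r\in\{0,\dots,9\}).$$
It is a profile; for the classical Cantor function compare [12]. Indeed, take the frame $p_k=k$ with $N=1$, $m=0$ and $\delta=f=\frac12$. The map that sends $G$ to $x\mapsto F_G(19x/2)/10$ is a contraction of the set of profiles, and $C$ is its fixed point.

If $G$ is a continuous profile, then so is $G\circ C$, and $\pi_{G\circ C}$ is a 1-slope function for every frame.

Composition with $C$ loses the additivity relations that involve a carry. Call $(x,y)\in[0,1]^2$ *carry-free* if there are decimal expansions $x=0.d_1d_2\ldots$ and $y=0.e_1e_2\ldots$ with $d_r+e_r\le9$ for all $r$. Expansions ending in $999\ldots$ are allowed. In particular,
$$(kh,h)\text{ is carry-free for } h=10^{-r}\text{ and all integers }0\le k<10^r. \tag{1}$$
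Consequently, *a nondecreasing function on $[0,1]$ that is additive at all carry-free pairs is linear.*

We say that $G\colon[0,1]\to[0,1]$ *follows* a profile $G_0$ if:

- $G$ is nondecreasing, $G(0)=0$, and $G(x)+G(1-x)=1$;
- $G$ is constant on each interval where $G_0$ is constant;
- $\Delta G\ge0$ at all carry-free pairs, with equality at those where $\Delta G_0=0$.

**Lemma 2.3.** *Every member of $\Phi(\pi_{G_0\circ C})$ has the form $\pi_{G\circ C}$, where $G$ follows $G_0$.*

*Proof.* Let $H$ be the profile given by Lemma 2.1. It is constant on the fibers of $C$, so $H=G\circ C$ for a function $G$ with the first two properties. For a carry-free pair $(x,y)$, the points $x'=\sum2d_r19^{-r}$ and $y'=\sum2e_r19^{-r}$ satisfy $C(x')=x$, $C(y')=y$ and $C(x'+y')=x+y$. This gives the third property. ∎

## 3. A face that solves a given linear system

Let $\mathbb N=\{0,1,2,\dots\}$. A *system* is a set $S\subseteq\mathbb N^3$, and its solution set is
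$$K(S)=\{\xi\in[-1,1]^{\mathbb N}:\ \xi_0=0,\ \ \xi_i+\xi_j=2\xi_k\text{ for all }(i,j,k)\in S\},$$
with the product topology. We always assume that $S$ contains the trivial triples $(i,i,i)$.

We construct a profile in which the variables $\xi_i$ appear as slopes on short intervals. The intervals lie in three sets $X$, $Y$, $W$, and the equations arise from additivity at points with $x\in X$, $y\in Y$ and $x+y\in W$.

**Addresses.** We use the *markers* $1,\dots,9$ and the *letters* $10,11,12,13$. The letters stand for the four pairs of bits. For a word $v$ of $n\ge0$ letters, with bit pairs $(v'_r,v''_r)$, put
$$i(v)=\sum_{r\le n}v'_r2^{r-1},\qquad j(v)=\sum_{r<n}v''_r2^{r-1}.$$
An *address of level $n$* is a sequence $s=v\mu$ consisting of a word $v$ of length $n$, a marker $\mu$, and then zeros. An *address of level $\infty$* is an infinite sequence of letters.

With $B=10^4$, define
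$$x_s=0.31+100\sum_{r\ge1}s_rB^{-r-1},\qquad y_s=0.33+\sum_{r\ge1}s_rB^{-r-1},\qquad \ell_n=B^{-n-4}.$$
Every pair $(x_s,y_t)$ is carry-free.

Let $X_s$ and $Y_s$ be closed intervals with left endpoints $x_s$ and $y_s$. At level $\infty$ they are single points. For $s=v\mu$ of level $n$, their lengths are given by the following table, where $i=i(v)$ and $j=j(v)$.

| $\mu$ | 1, 9 | 3, 7 | 5 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|---|
| length of $X_s$ | $0$ | $0$ | $0$ | $\ell_n$ | $2\ell_n$ | $2\ell_n$ | $\ell_n$ |
| length of $Y_s$ | $0$ | $0$ | $0$ | $\ell_{n+1}$ | $\ell_{n+1}$ | $\ell_{n+1}$ | $\ell_{n+1}$ |
| label $(i_s,j_s)$ | $(0,0)$ | $(i,i)$ | $(i,j)$ | | | | |
| $(-1)^n\sigma_s(\xi)$ | | | | $\xi_i$ | $\frac{\xi_j-\xi_i}2$ | $\frac{\xi_i-\xi_j}2$ | $-\xi_i$ |

Addresses with an odd marker are called *ports*, and the table gives each of them a label. For addresses with an even marker, it defines a slope $\sigma_s(\xi)$.

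A pair of addresses $(s,t)$ is *admissible* in the following three cases:

- (a) $s=t$, and the marker is even;
- (b) $s$ and $t$ are ports, the level of $s$ exceeds that of $t$ by one, and $(i_t,j_t,j_s)\in S$;
- (c) both addresses have level $\infty$.

Put
$$X=\bigcup_sX_s,\qquad Y=\bigcup_sY_s,\qquad W=\bigcup_{(s,t)\text{ admissible}}(X_s+Y_t).$$
These sets lie within $0.001$ of $0.31$, $0.33$ and $0.64$, respectively. They are closed, because each finite level is a finite set and addresses of growing level accumulate only at addresses of level $\infty$. Let
$$Z=\{0,\tfrac12,1\}\cup(X\cup Y\cup W)\cup\bigl(1-(X\cup Y\cup W)\bigr).$$

The *segments* are the intervals $X_s$, $Y_s$, $X_s+Y_s$ with even marker, together with their mirror images under $x\mapsto1-x$. The rest of $Z$ is a null set, because of the restriction on its digits in base $B$. The *blocks* of a word $v$ are the intervals
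$$[x_{v1},x_{v9}],\qquad[y_{v1},y_{v9}],\qquad[x_{v1}+y_{v1},\,x_{v9}+y_{v9}]$$
and their mirror images.

**Lemma 3.1.** (i) *Let $(s,t)\ne(s',t')$, where $(s',t')$ is admissible, and suppose that the least level $n$ of the four addresses is finite. Then*
$$|x_s+y_t-x_{s'}-y_{t'}|\ge8000\,\ell_n .$$

(ii) *The blocks are pairwise disjoint. The three displayed blocks of $v$ meet $Z$ in the following disjoint intervals, listed from left to right: the first in $X_{v1},\dots,X_{v9}$; the second in $Y_{v1},\dots,Y_{v9}$; the third in $X_s+Y_s$ for $s=v2,v4,v6,v8$.*

*Proof.* The digits $100s_r+t_r$ in base $B$ are at most $1313$. So the sums $x_s+y_t$ are ordered lexicographically, and a first difference at position $r$ gives a distance of at least $0.8B^{-r-1}$. The same holds for the numbers $x_s$ and for the numbers $y_s$.

For (i), it suffices to show that the two pairs differ within the first $n+2$ positions. Suppose not. An address of level $n$ then coincides with its counterpart in the other pair, so one of $s',t'$ has level $n$. By admissibility the other has level at most $n+1$, and it too coincides with its counterpart. This is a contradiction.

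Similarly, two distinct addresses whose lower level is $n$ differ within the first $n+1$ positions. All intervals at levels $\ge n$ have length at most $3\ell_n$. Hence the intervals and the endpoints of the blocks are arranged in lexicographic order. This proves (ii), once we identify the admissible pairs $(s,t)$ that lie between $(v1,v1)$ and $(v9,v9)$. For such a pair, $s$ and $t$ begin with $v$, and the next symbol of $s$ is a marker. So the level of $s$ is finite and at most that of $t$, which leaves only case (a). ∎

Define
$$G_0(x)=\begin{cases}x+\operatorname{dist}(x,Z)&\text{if }0\le x\le\frac12,\\ x-\operatorname{dist}(x,Z)&\text{if }\frac12\le x\le1.\end{cases}$$
For $\xi\in K(S)$, let $\varphi_\xi$ be the Lipschitz function with $\varphi_\xi(0)=0$ whose derivative is $\sigma_s(\xi)$ on the six segments with address $s$, and $0$ almost everywhere else.

By the table, $\varphi_\xi$ has increment zero across each block. So it vanishes outside the blocks, and $\varphi_\xi(1-x)=-\varphi_\xi(x)$. On a block of level $n$ we have $|\varphi_\xi|\le2\ell_n$. At a port $s$ of level $n$,
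$$\varphi_\xi(x_s)=(-1)^n\ell_n\,\xi_{j_s},\qquad \varphi_\xi(y_s)=(-1)^n\ell_{n+1}\,\frac{\xi_{i_s}+\xi_{j_s}}2. \tag{2}$$
The map $\xi\mapsto\varphi_\xi$ is linear and injective. Since $\ell_n\to0$, it is continuous from the product topology to the uniform norm.

**Lemma 3.2.** *For every $\xi\in K(S)$, the function $G=G_0+\varphi_\xi$ is a profile.*

*Proof.* Write $\varphi=\varphi_\xi$. We first show that
$$|\varphi(x)+\varphi(y)-\varphi(z)|\le|x+y-z|\qquad(x\in X,\ y\in Y,\ z\in W). \tag{3}$$
Let $x\in X_s$, $y\in Y_t$ and $z\in X_{s'}+Y_{t'}$, with $(s',t')$ admissible. If all four levels are infinite, the left side is zero. Otherwise let $n$ be the least level.

- If $(s,t)\ne(s',t')$, the left side is at most $6\ell_n$. By Lemma 3.1, the right side is at least $7997\ell_n$.
- If the pairs are equal and of type (a), then $\varphi(x_s)+\varphi(y_s)=\varphi(x_s+y_s)$ by Lemma 3.1(ii). So the left side is $|\sigma_s(\xi)|\,|x+y-z|$, and $|\sigma_s(\xi)|\le1$.
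- If the pairs are equal and of type (b), then $z$ lies outside the blocks, so $\varphi(z)=0$. Also $\varphi(x)+\varphi(y)=0$ by (2), because $(i_t,j_t,j_s)\in S$.

This proves (3).

We have $G(0)=0$, $G(x)+G(1-x)=1$, and $0\le G'\le2$ almost everywhere. It remains to prove $G(x)+G(y)+G(z)\ge1$ for $0\le x\le y\le z$ with $x+y+z=1$.

Suppose first that $z\ge\frac12$. On $[0,0.15]$ we have $G(x)=2x$. So if $x\le0.15$, then $G(x)\ge G(x+y)-G(y)$. Otherwise $G(x)+G(y)\ge0.6>\frac12\ge G(x+y)$.

Suppose now that $z<\frac12$. Let $\hat x,\hat y,\hat z\in Z\cap[0,\frac12]$ be points of $Z$ nearest to $x,y,z$. As $\varphi$ is constant across each gap of $Z$,
$$G(x)+G(y)+G(z)-1\ \ge\ |\hat x+\hat y+\hat z-1|+\varphi(\hat x)+\varphi(\hat y)+\varphi(\hat z).$$
Each of the three points is within $0.001$ of one of $0,\ 0.31,\ 0.33,\ 0.36,\ 0.5$. The only triples of these numbers with sum $1$ are $(0,0.5,0.5)$ and $(0.31,0.33,0.36)$. For the first triple, the right side is zero. For the second, it is nonnegative by (3). For any other triple, it is at least $0.007-6\ell_0>0$. ∎

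**Lemma 3.3.** *If $G$ follows $G_0$, then $G=G_0+\varphi_\xi$ for some $\xi\in K(S)$.*

*Proof.* *Step 1: the gaps.* The function $t\mapsto G(t/10)$ is additive at carry-free pairs. Hence $G(x)=\gamma x$ on $[0,0.1]$ for some $\gamma\ge0$. By (1), the increment of $G$ on a decimal interval $[kh,(k+1)h]$ with $h\le0.1$ is at most $\gamma h$, with equality if $G_0$ has slope $2$ there. So $G$ is $\gamma$-Lipschitz.

Each gap of $Z$ has one half where $G_0$ has slope $2$ and one half where it is constant. Therefore the Lipschitz function
$$\psi=G-\tfrac\gamma2G_0$$
is constant across each gap, and $\psi'=0$ almost everywhere outside the segments. Since $G_0$ is the identity on $Z$, both $G$ and $\psi$ are additive at every carry-free pair $(x,y)\in X\times Y$ with $x+y\in W$.

*Step 2: the segments.* Let $s$ have an even marker, and let $a$ and $b$ be the lengths of $X_s$ and $Y_s$. Then $b$ is a power of $10$ and $a/b$ is an integer. For integers $0\le k<a/b$ and carry-free $(t',t)$, we have
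$$G(x_s+kb+bt')+G(y_s+bt)=G\bigl(x_s+y_s+kb+b(t'+t)\bigr).$$
Indeed, the arguments on the left form a carry-free pair: the nonzero digits of $kb$ come after those of $x_s$ and $y_s$, and before those of $bt'$ and $bt$. The identity also holds for $k=a/b$ and $t'=0$.

Let $g(t)=G(y_s+bt)-G(y_s)$. Divide $X_s$ and $X_s+Y_s$ into cells of length $b$. Taking $t'=0$ shows that $g$ gives the increments of $G$ on every cell of $X_s+Y_s$. Taking $t=0$ shows the same for $X_s$. The identity now reads $g(t')+g(t)=g(t'+t)$, so $g$ is linear.

Thus $\psi$ is affine, with one slope $\tau_s$, on $X_s$, $Y_s$ and $X_s+Y_s$. By symmetry it has this slope on their mirror images as well.

*Step 3: the blocks.* Let $u$ and $v$ be words of lengths $n$ and $n+1$. Consider the admissible pairs of the form $(v\mu,u\nu)$. Any pair lexicographically between two of them has, at position $n+1$, a letter in its first address and a marker in its second. It is therefore not of type (a), and no segment separates the corresponding points of $W$. By Step 1, the sum $\psi(x_{v\mu})+\psi(y_{u\nu})$ is the same for all these admissible pairs.

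The pairs with $\mu,\nu\in\{1,9\}$ are admissible. Hence $\psi(x_{v1})=\psi(x_{v9})$ and $\psi(y_{u1})=\psi(y_{u9})$. Every nonempty word $v$ can play both roles, so
$$\tau_{v2}+2\tau_{v4}+2\tau_{v6}+\tau_{v8}=0=\tau_{v2}+\tau_{v4}+\tau_{v6}+\tau_{v8}.$$
Its four slopes therefore have the form $(-1)^{|v|}(\alpha_v,\beta_v,-\beta_v,-\alpha_v)$. For the empty word, all five ports have label $(0,0)$, and the same argument shows that its four slopes vanish.

It follows that $\psi$ has increment zero across every block, and so vanishes outside the blocks. In particular $0=\psi(1)=1-\gamma/2$. Thus $G=G_0+\psi$, and $0\le G'\le2$ gives $|\alpha_v|\le1$.

*Step 4: the equations.* For every admissible pair $(s,t)$ of type (b) we now have $\psi(x_s)+\psi(y_t)=0$. We use this three times, always with $|v|=|u|+1$.

If $i(u)=i(v)$, the pair $(v3,u3)$ gives $\alpha_v=\alpha_u$. Words with a given value $i(v)=i$ exist in all lengths $n$ with $2^n>i$. So $\alpha_v$ depends only on $i(v)$; call it $\xi_{i(v)}$. The empty word gives $\xi_0=0$.

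For nonempty $v$, we can choose $u$ with $i(u)=j(v)$. The pair $(v5,u3)$ gives $\alpha_v+2\beta_v=\xi_{j(v)}$. Hence $\tau_s=\sigma_s(\xi)$ for all $s$ with even marker.

Finally, let $(i,j,k)\in S$. Choose $u$ and $v$ with $i(u)=i$, $j(u)=j$ and $i(v)=k$. The pair $(v3,u5)$ gives $\xi_k=\alpha_u+\beta_u=(\xi_i+\xi_j)/2$. So $\xi\in K(S)$ and $\psi=\varphi_\xi$. ∎

We call two convex sets that are symmetric about $0$ *isomorphic* if there is an affine homeomorphism between them that fixes $0$.

**Theorem 3.4.** *For every system $S$ and every frame, the function $\pi=\pi_{G_0\circ C}$ satisfies*
$$\Phi(\pi)=\pi+U(\pi)=\{\pi_{(G_0+\varphi_\xi)\circ C}:\xi\in K(S)\}.$$
*This face consists of 1-slope functions, and $U(\pi)$ is isomorphic to $K(S)$, in both the uniform and the pointwise topology.*

*Proof.* By Lemmas 2.1 and 3.2, the third set consists of minimal functions. It is symmetric about $\pi$, so it is contained in the second set, which is contained in the first. Lemmas 2.3 and 3.3 show that the first set is contained in the third. The parametrization is affine, injective and continuous in either topology, and $K(S)$ is compact. ∎

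## 4. Faces and perturbation spaces of continuous minimal functions

Compact convex sets are understood to be nonempty subsets of Hausdorff locally convex spaces. A classical model for our result is the Poulsen simplex, which has every metrizable Choquet simplex as a face [18]. For $\mathcal M_f$ there is no restriction to simplices.

Let $\Lambda$ be a set of linear forms, each with finitely many nonzero coefficients, all rational. Put
$$K_\Lambda=\{\zeta\in[-1,1]^{\mathbb N}:|\lambda(\zeta)|\le1\text{ for all }\lambda\in\Lambda\}.$$

**Lemma 4.1.** (i) *Every metrizable compact convex set $K=-K$ is isomorphic to some $K_\Lambda$.*

(ii) *Every $K_\Lambda$ is isomorphic to some $K(S)$. From a program enumerating $\Lambda$, one can compute a program enumerating $S$.*

*Proof.* (i) Countably many continuous linear functionals separate the points of $K$. After scaling them, we may assume $K\subseteq[-1,1]^{\mathbb N}$. For $\zeta\notin K$, separation gives a finitely supported form with $\max_K|\lambda|<1<\lambda(\zeta)$. Its coefficients can be taken rational.

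(ii) List $\Lambda$ as an infinite sequence, allowing repetitions and the zero form. Give the original variables the odd indices. New variables receive the positive even indices, in the order of their creation.

For each listed $\lambda$, add a variable $\eta\in[-1,1]$. We must express the equation $\eta=\lambda(\zeta)$. For each variable $z$ in it, add a variable $z^-$ with $z+z^-=2\xi_0$. Clear denominators and pad with copies of $\xi_0$. The equation then says that the average of $2^r$ variables, with repetitions, is zero. Compute this average by a binary tree of new variables, each the midpoint of two earlier ones, and impose $z+z=2\xi_0$ on the root $z$.

All new variables are linear functions of the original ones. Their only nonredundant bounds are $|\eta|\le1$. ∎

**Theorem 4.2.** *Let $f\in(0,1)$, let $\pi_0\in\mathcal M_f$ be continuous, and let $\epsilon>0$. Every metrizable compact convex set is affinely homeomorphic to a closed face of $\mathcal M_f$ whose members are 1-slope functions within uniform distance $\epsilon$ of $\pi_0$.*

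*Conversely, every nonempty closed face of $\mathcal M_f$ that consists of continuous functions is a metrizable compact convex set.*

*Proof.* Given $K$, let $\widehat K$ be the convex hull of $(K\times\{1\})\cup(-K\times\{-1\})$. It is symmetric, compact and metrizable, and $K\times\{1\}$ is a closed face of it. Choose a system for $\widehat K$ by Lemma 4.1, and a frame by Lemma 2.2. Theorem 3.4 realizes $\widehat K$ as a face with the required properties. A closed face of this face is a closed face of $\mathcal M_f$.

For the converse, the evaluations at rational points separate continuous functions. They therefore embed the face in $[0,1]^{\mathbb N}$. ∎

**Theorem 4.3.** *A real normed space is isometric to the perturbation space of a continuous function in $\mathcal M_f$ if and only if it is isometric to the dual of a separable Banach space. Each such space is attained by a set of 1-slope functions that is uniformly dense among the continuous minimal functions.*

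*Proof.* The unit ball of the dual of a separable Banach space is compact and metrizable in the weak-star topology. By Lemma 4.1 and Theorem 3.4, it is isomorphic to $U(\pi)$ for a 1-slope function $\pi$, with any frame. The isomorphism extends to a linear isometry of the spans. Density follows from Lemma 2.2.

Conversely, let $\pi$ be continuous and minimal. A periodic function $\bar\pi$ belongs to $U(\pi)$ if and only if
$$\bar\pi(f)=0,\qquad|\bar\pi|\le\pi,\qquad|\Delta\bar\pi|\le\Delta\pi. \tag{4}$$
These conditions imply
$$|\bar\pi(x+h)-\bar\pi(x)|\le\pi(h)+\Delta\pi(x,h), \tag{5}$$
and the right side tends to $0$ with $h$, uniformly in $x$. By the Arzelà–Ascoli theorem, $U(\pi)$ is compact in the uniform norm.

We apply the theorem of Dixmier and Ng [19]: if the closed unit ball of a normed space is compact in some Hausdorff locally convex topology, then the space is the dual of the Banach space of those linear functionals that are continuous on the ball in that topology. Here this predual embeds isometrically in the space of continuous functions on the compact metric space $U(\pi)$. So it is separable. ∎

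**Remark 4.4.** The converse statements hold, with the same proofs, for any number of rows. Every closed face of continuous functions in a multi-row problem therefore has a copy in the single-row problem.

**Remark 4.5.** If we omit the composition with $C$, Theorem 3.4 gives a face of Lipschitz functions, whose center $\pi_{G_0}$ has three slopes. In the proof, Lemma 2.1 takes the place of Lemma 2.3.

## 5. Minimal functions described by finite automata

An algorithm for limit functions needs a finite description of its input. We use the regular functions of Chaudhuri, Sankaranarayanan and Vardi [10]; see also [7]. A function $F\colon[0,1]\to[0,1]$ is *$(a,b)$-regular* if a Büchi automaton accepts exactly the pairs consisting of a base-$a$ expansion of some $x$ and a base-$b$ expansion of $F(x)$, read in parallel.

Throughout this section $f$ is rational. We call a periodic function $\pi$ *regular* if
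$$\pi(x)=c_1F(x)+c_2x+c_3\qquad(0\le x\le1),$$
where $c_1,c_2,c_3$ are rational and $F$ is continuous and $(a,b)$-regular. The automaton and the three constants form its description.

Continuous piecewise linear functions with rational data are regular. So is the 1-slope function of [16] with integer ratio $q\ge3$, which equals
$$\frac{C_q(\min\{x/f,1\})-x}{1-f}. \tag{6}$$
Here $C_q$ is the Cantor function that turns the base-$q$ digits $0$ and $q-1$ into the bits $0$ and $1$.

Relations recognized by Büchi automata are effectively closed under Boolean operations and projection, and their emptiness is decidable [9]. They include the rational linear equations and inequalities among numbers written in one base [8]. Hence we can decide every first-order statement about $F$ in which each linear condition involves only arguments or only values. We call such statements *separated*.

A system $S$ is *automatic* if a finite automaton recognizes its triples, written in binary and read in parallel from the least significant bit. The next proof uses Bennett's device [6] of recording the history of a computation.

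**Lemma 5.1.** *From a program enumerating a system $S$, one can compute an automatic system $S'$ with $K(S')$ isomorphic to $K(S)$.*

*Proof.* Take a deterministic Turing machine with a one-sided tape whose run from a fixed configuration $c_0$ displays exactly the triples of $S$. A configuration *displays* $(i,j,k)$ if it is in a designated state and has these numbers on three tracks at the left end of the tape.

A *record* is a pair $\rho=(c,h)$ of a configuration and a finite word of transition rules. If rule $r$ takes $c$ to $c'$, then $(c',hr)$ is the *successor* of $(c,h)$. Since $r$ and $c'$ determine $c$, a record has at most one predecessor. Passing to the predecessor shortens $h$. So each record descends from a unique record without predecessor, which we call a *source*. Let $\rho_0$ be the source consisting of $c_0$ and the empty word.

Introduce a variable $\zeta_{\rho,i}$ for each record $\rho$ and each $i\in\mathbb N$, with the equations

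- $\zeta_{\rho',i}=\zeta_{\rho,i}$ if $\rho'$ is the successor of $\rho$;
- $\zeta_{\rho,i}=0$ if $i=0$, or if $\rho$ is a source other than $\rho_0$;
- $\zeta_{\rho,i}+\zeta_{\rho,j}=2\zeta_{\rho,k}$ if the configuration of $\rho$ displays $(i,j,k)$.

The solutions with values in $[-1,1]$ correspond exactly to the points $\xi\in K(S)$. Namely, $\zeta_{\rho,i}=\xi_i$ if $\rho$ descends from $\rho_0$, and $\zeta_{\rho,i}=0$ otherwise.

Write $c$, $h$ and $i$ on parallel tracks, and encode each column by a nonzero block of bits of fixed length. This indexes the variables by positive integers. Set the variables with unused indices to zero, and write each equation $z=z'$ as $z+z=2z'$. The successor relation and the display relation are checked by finite automata reading the tracks in parallel. By projection and complementation, so is the property of being a source. The resulting system is automatic. ∎

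**Theorem 5.2.** *Let $f\in(0,1)$ be rational.*

(i) *It is decidable whether a regular function is minimal.*

(ii) *Up to isomorphism, the sets $U(\pi)$ of regular minimal functions $\pi$ are exactly the sets $K_\Lambda$ with $\Lambda$ recursively enumerable. From a program enumerating $\Lambda$, one can compute a regular 1-slope function $\pi$ with $\Phi(\pi)=\pi+U(\pi)$ and with $U(\pi)$ isomorphic to $K_\Lambda$.*

(iii) *Extremality of regular functions is $\Pi^0_2$-complete, already for minimal 1-slope functions with $(a,b)=(19,10)$.*

*Proof.* (i) Besides $\pi(0)=\pi(1)=0$, we must check, for $x,y,z\in[0,1]$ and $e\in\{0,1\}$, that
$$\begin{aligned}x+y=z+e\ &\Longrightarrow\ c_1\bigl(F(x)+F(y)-F(z)\bigr)+c_2e+c_3\ge0,\\ x+y=f+e\ &\Longrightarrow\ c_1\bigl(F(x)+F(y)\bigr)+c_2(f+e)+2c_3=1.\end{aligned}$$
All of these statements are separated.

(ii) Let $\pi$ be regular and minimal. By (5), a solution of (4) on $\mathbb Q/\mathbb Z$ extends uniquely to a member of $U(\pi)$. Use the values at rational points as coordinates. Each condition in (4) has the form $|\lambda|\le d$, and we replace it by the conditions $|\lambda/d'|\le1$ for all rationals $d'>d$. The comparison $d'>d$ is a separated statement. We obtain a recursively enumerable $\Lambda$, uniformly in the description of $\pi$.

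Conversely, given $\Lambda$, Lemmas 4.1 and 5.1 provide an automatic system $S$. The binary digits of the labels can be read from the addresses in parallel. So a Büchi automaton recognizes the admissible pairs.

The decimal expansions of $x_s$, $y_s$ and $x_s+y_t$ consist of a fixed prefix and one block of four digits for each position of the addresses. The points of a segment of level $n$ in $X\cup Y\cup W$ are obtained from the first $4(n+2)$ digits of its left endpoint by appending the expansion of any number in a rational interval. That interval depends only on the marker and on which of the three sets is concerned. Hence $Z$ is recognized in base $10$.

The function $G_0$ is first-order definable from $Z$, so it is $(10,10)$-regular. The function $C$ is $(19,10)$-regular, and therefore so is $G_0\circ C$.

Choose $N$ such that the fractional part of $Nf$ lies in $(0,\frac12]$. Then $p_k=k/N$, $m=\lfloor Nf\rfloor$ and $\delta=f-m/N$ form a frame with rational data. For this frame, $F_{G_0\circ C}/N$ is $(19,10)$-regular on $[0,1]$, so $\pi=\pi_{G_0\circ C}$ is regular. All steps are effective, and Theorem 3.4 gives the claim.

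(iii) By compactness and symmetry, $K_\Lambda=\{0\}$ holds if and only if, for all $i$ and all $r\ge1$, finitely many of its inequalities imply $\zeta_i<1/r$. Each such implication is decided by linear programming. With (i) and (ii), this shows that extremality is in $\Pi^0_2$.

For hardness we use the $\Pi^0_2$-complete problem of whether a Turing machine $T$ halts on every input [20]. Let $\Lambda_T$ consist of the forms $r\zeta_i$, for all integers $r\ge1$ and all inputs $i$ on which $T$ halts. Let $\pi_T$ be the function computed in (ii). If $T$ halts on every input, then $\pi_T$ is a facet. Otherwise it is not extreme. ∎

For example, there is a regular 1-slope function whose face $\Phi(\pi)$ is a disc. There is another whose perturbation space is isometric to the Hilbert space $\ell^2$.

The theorem also limits what a catalog of extreme functions can achieve, even if its entries have real parameters. Call a sequence of families $\{\pi_{n,t}:t\in[0,1]^{d_n}\}$ a *computable compendium* if, given $n$, one can compute $d_n$, arbitrarily precise values of $\pi_{n,t}(x)$ at rational $(t,x)$, and a modulus of continuity in $(t,x)$.

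**Corollary 5.3.** *Every computable compendium of extreme functions omits some regular 1-slope facet.*

*Proof.* The values of a regular function and a modulus of continuity for it can be computed by deciding separated statements. Hence $\min_t\|\pi_T-\pi_{n,t}\|_\infty$ is a computable real, uniformly in $T$ and $n$. Its vanishing for some $n$ is a $\Sigma^0_2$ property of $T$. If no regular 1-slope facet were omitted, this property would be equivalent to halting on every input, which is not in $\Sigma^0_2$. ∎

## 6. A 1-slope theorem

The 2-slope theorem of Gomory and Johnson [13] says that a continuous piecewise linear minimal function with two slopes is extreme. By Theorem 4.2, having one slope implies nothing comparable. Extremality does follow when almost all of the increase takes place on intervals that behave like an initial interval $[0,h]$. The argument resembles the proof that rank-one transformations are ergodic.

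**Theorem 6.1.** *Let $\pi$ be continuous and minimal, and suppose that $F(x)=\pi(x)+cx$ is nondecreasing for some $c>0$. Assume that for every $\epsilon>0$ there are $h\in(0,\epsilon)$ and non-overlapping intervals $[x_j,x_j+h]\subseteq[0,1]$, $j=1,\dots,n$, with*
$$\sum_{j=1}^n\bigl(F(x_j+h)-F(x_j)\bigr)>c-\epsilon\qquad\text{and}\qquad nF(h)<c+\epsilon .$$
*Then $\pi$ is extreme.*

*Proof.* Let $\pi=\frac12(\pi^1+\pi^2)$ with $\pi^1,\pi^2$ minimal. Both are continuous by (5). Subadditivity gives
$$\sup_{h>0}\frac{\pi^i(-h)}h=\lim_{h\downarrow0}\frac{\pi^i(-h)}h,$$
as one sees by cutting a fixed step into steps of length $h$ and a short remainder. Since $\pi(-h)\le ch$, we can choose $c_1+c_2=2c$ with $\pi^i(-h)\le c_ih$ for all $h>0$. The functions $F_i(x)=\pi^i(x)+c_ix$ are then subadditive and nondecreasing, and $F_1+F_2=2F$.

Fix $\epsilon$ and the corresponding intervals, and put $\rho=F_1(h)/F(h)\in[0,2]$. The numbers $d_j=\Delta F(x_j,h)$ have sum less than $2\epsilon$, and $0\le\Delta F_1(x_j,h)\le2d_j$. The increment of $F_1-\rho F$ over the $j$-th interval is $\rho d_j-\Delta F_1(x_j,h)$, so its absolute value is at most $2d_j$. Over an arbitrary interval, the increment of $F_1-\rho F$ is at most twice that of $F$ in absolute value.

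For $x\in[0,1]$, split $[0,x]$ into the given intervals that it contains and a remainder. On the remainder, $F$ increases by at most $\epsilon+F(h)$. Therefore
$$|F_1(x)-\rho F(x)|\le6\epsilon+2F(h).$$
Let $\epsilon\to0$ along a sequence for which $\rho$ converges to some $\rho^*$. Then $F_1=\rho^*F$ on $[0,1]$. Evaluating at $1$ gives $c_1=\rho^*c$, so $\pi^1=\rho^*\pi$. Evaluating at $f$ gives $\rho^*=1$. ∎

The theorem applies to the whole family `bccz_counterexample`, in both the absolutely continuous case [1] and the 1-slope case [16]. Take $c=1/(1-f)$ and the $2^k$ intervals of positive slope of the $k$-th approximating function. They have a common length, the first starts at $0$, and $F$ increases by $c\,2^{-k}$ on each.

**Remark 6.2.** Suppose that $F$ is a rational multiple of an $(a,b)$-regular function on $[0,1]$. Call $[x,x+h]\subseteq[0,1]$ *full* if $F(x+h)-F(x)=F(h)$. Consider the following condition: for arbitrarily small $h$, the full intervals of length $h$ are pairwise non-overlapping, and $F$ is constant on each subinterval of $[0,1]$ that avoids them.

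This condition is separated, so it is decidable, and it implies the hypothesis of Theorem 6.1. It holds for (6), with $h=fq^{-k}$. Together with Theorem 5.2(i), this gives a fully automatic proof of minimality and extremality for each of those functions.

**Open question 6.3.** In the absolutely continuous members of `bccz_counterexample` with rational geometric parameters, the interval lengths at successive steps satisfy a linear recurrence. Is minimality decidable for the limit functions produced by arbitrary finite subdivision rules whose lengths satisfy rational linear recurrences?

## References

[1] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli, *A counterexample to a conjecture of Gomory and Johnson*, Math. Program. 133 (2012).

[2] A. Basu, M. Conforti, M. Di Summa, and J. Paat, *Extreme functions with an arbitrary number of slopes*, Math. Program. 172 (2018).

[3] A. Basu, R. Hildebrand, and M. Köppe, *Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case*, Math. Oper. Res. 40 (2015).

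[4] A. Basu, R. Hildebrand, and M. Köppe, *Light on the infinite group relaxation I, II*, 4OR 14 (2016); arXiv:1410.8584.

[5] A. Basu, R. Hildebrand, and M. Molinaro, *Minimal cut-generating functions are nearly extreme*, Math. Program. 172 (2018).

[6] C. H. Bennett, *Logical reversibility of computation*, IBM J. Res. Develop. 17 (1973).

[7] A. Block Gorman, P. Hieronymi, E. Kaplan, R. Meng, E. Walsberg, Z. Wang, Z. Xiong, and H. Yang, *Continuous regular functions*, Log. Methods Comput. Sci. 16 (2020).

[8] B. Boigelot, S. Rassart, and P. Wolper, *On the expressiveness of real and integer arithmetic automata*, Proc. ICALP 1998.

[9] J. R. Büchi, *On a decision method in restricted second order arithmetic*, Logic, Methodology and Philosophy of Science, Stanford Univ. Press, 1962.

[10] S. Chaudhuri, S. Sankaranarayanan, and M. Y. Vardi, *Regular real analysis*, Proc. LICS 2013.

[11] S. S. Dey and J.-P. P. Richard, *Relations between facets of low- and high-dimensional group problems*, Math. Program. 123 (2010).

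[12] J. Doboš, *The standard Cantor function is subadditive*, Proc. Amer. Math. Soc. 124 (1996).

[13] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra I, II*, Math. Program. 3 (1972), 23–85 and 359–389.

[14] R. Hildebrand, M. Köppe, and Y. Zhou, *Equivariant perturbation in Gomory and Johnson's infinite group problem. VII. Inverse semigroup theory, closures, decomposition of perturbations*, arXiv:1811.06189.

[15] K. Kianfar and Y. Fathi, *Generalized mixed integer rounding inequalities: facets for infinite group polyhedra*, Math. Program. 120 (2009).

[16] M. Köppe and Y. Zhou, *An electronic compendium of extreme functions for the Gomory–Johnson infinite group problem*, Oper. Res. Lett. 43 (2015), 438–444.

[17] M. Köppe and Y. Zhou, *Facets, weak facets, and extreme functions of the Gomory–Johnson infinite group problem*, arXiv:1911.06199.

[18] J. Lindenstrauss, G. Olsen, and Y. Sternfeld, *The Poulsen simplex*, Ann. Inst. Fourier 28 (1978).

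[19] K.-F. Ng, *On a theorem of Dixmier*, Math. Scand. 29 (1971).

[20] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.
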